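# The Cost of Exact Cumulative Activation in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cumulative activation model, a user adopts a product when the probability that an independent cascade reaches her is at least her threshold. For the problem of activating all $n$ users with the fewest seeds, Shan, Chen, Li, Sun and Zhang gave an $O(\ln(n/\varepsilon))$-approximation that may miss the thresholds by a total of $\varepsilon$. We study the cost of removing this slack when activation probabilities can be computed exactly.

Given an exact probability oracle, we meet every threshold with approximation ratio $O(\sqrt{n/\mathrm{OPT}}\,\log\ell)$, where $\ell$ bounds the description length of the network formed by any node's ancestors. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/2$ in this bound cannot be lowered. Unless NP has quasi-polynomial algorithms, no ratio $2^{\log^{1-\delta}n}$ is possible. Unless $\mathrm P=\mathrm{NP}$, an algorithm that keeps the slack cannot reach ratio $\mathrm{polylog}(n)\cdot\ln^{1/2-\delta}(1/\varepsilon)$. These lower bounds hold on acyclic networks with equal thresholds in which every activation probability is computable in polynomial time.

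## 1 Introduction

A customer often buys a product only after hearing about it repeatedly. Shan et al. [22] model this on top of the independent cascade (IC) model [13]. Many cascades start from the same seed set, and a user becomes *cumulatively active* if a large enough fraction of them reach her. Their problem of *seed minimization with cumulative activation* (SM-CA) asks for the fewest seeds that activate $\eta$ of the $n$ users.

Their results separate two cases. For $\eta<n$, the problem inherits the hardness of Densest $k$-Subgraph. For $\eta=n$, a greedy algorithm has ratio $O(\ln(n/\varepsilon))$, and the only lower bound they give is the logarithmic one from Set Cover. However, the greedy algorithm stops once the total shortfall is at most $\varepsilon$. A user who is just below her threshold does not adopt, so the output need not be feasible.

It is natural to try to remove $\varepsilon$. One obstacle is that activation probabilities are #P-hard to compute, which easily rules out good approximations on general networks (Proposition 1). That obstacle disappears on networks where the probabilities can be computed.

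We show that a second obstacle remains. Although every activation probability is submodular, the threshold of a single node can approximately test an OR of ANDs of seeds. We also show that this effect has a limit, which yields an algorithm with the same exponent as our lower bound.

Our contributions, all for $\eta=n$, are as follows.

- **(a)** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, SM-CA has no ratio $(n/\mathrm{OPT})^{1/2-\delta}\,\mathrm{polylog}(\ell)$ (Theorem 1).
- **(b)** Unless NP has quasi-polynomial algorithms, it has no ratio $2^{\log^{1-\delta}n}$. Unless $\mathrm P=\mathrm{NP}$, it has no bicriteria ratio $\mathrm{polylog}(n)\ln^{1/2-\delta}(1/\varepsilon)$. Under the latter assumption, the greedy bound also has the optimal leading constant when $\varepsilon$ is measured against the shortfall left by the compulsory seeds (Theorem 2).
- **(c)** Given an exact probability oracle, a randomized algorithm meets every threshold with ratio $O(\sqrt{n/\mathrm{OPT}}\log\ell)$ on every network (Theorem 3).

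The oracle can be implemented in polynomial time on the instances of (a) and (b). Hence (a) and (c) concern the same computational model.

### 1.1 Related Work

Wolsey [24] analyzed the greedy algorithm for submodular cover. Goyal et al. [10] proved the bicriteria bound used in [22], and showed that greedy can do badly on real-valued functions when no slack is allowed. Their hardness result rescales Partial Set Cover, so its gap is logarithmic in the instance size. Logarithmic approximations without slack are known for several explicitly listed coverage constraints [6, 12]. We know of no earlier superlogarithmic lower bound for SM-CA with $\eta=n$ and computable probabilities.

Computing IC probabilities is #P-hard [23]. Exact algorithms for bounded pathwidth and treewidth appear in [17, 20].

Our reduction follows the Set Cover reductions of Lund and Yannakakis [15] and Feige [9]. Nelson [18] showed that large universes give gaps almost polynomial in the number of sets. Sparsifying a reduction by sampling is also standard (see [14]). Our new ingredient is a small cascade network that simulates an exponentially large universe. It uses the effect known as explaining away [19].

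Our algorithm uses reverse reachable sets [4], iterative reweighting [5, 7], and a sampling analysis of Wolsey's inequalities in the style of Gupta and Levin [11]. It also uses a correlation inequality of van den Berg, Häggström and Kahn [2, 3].

*Paper organization.* Section 2 defines the problem. Section 3.1 proves the lower bounds, and Section 3.2 gives the algorithm. Section 4 lists the remaining gaps.

## 2 Model and Problem Definitions

A network is a directed graph $G=(V,E)$ with $|V|=n$. Each edge $e$ has a rational probability $p_e$, and each node $u$ has a rational threshold $\tau_u\in(0,1]$. Edge $e$ is *live* with probability $p_e$, independently of the others. The *reverse reachable set* $R_u$ consists of the nodes with a live path to $u$, including $u$ itself. A seed set $S$ activates $u$ with probability
$$P_u(S)=\Pr[R_u\cap S\ne\emptyset].$$

**Definition 1 (SM-CA with $\eta=n$).** The *shortfall* of $S\subseteq V$ is
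$$\Delta(S)=\sum_{u\in V}\max\{\tau_u-P_u(S),0\}.$$
The set $S$ is *feasible* if $\Delta(S)=0$, and *$\varepsilon$-feasible* if $\Delta(S)\le\varepsilon$. The minimum size of a feasible set is $\mathrm{OPT}$, and the *ratio* of $S$ is $|S|/\mathrm{OPT}$.

The greedy algorithm of [22] aims for an $\varepsilon$-feasible set. Nodes without in-edges are compulsory: they belong to every feasible set. Let $\Delta_0$ be the shortfall of the set of these nodes. Started from this set with exact probabilities, greedy has ratio at most $2+\ln(\Delta_0/\varepsilon)$ for $\varepsilon\le\Delta_0$ [10].

**Definition 2 (Ancestor networks).** Let $G_u$ be the subnetwork induced by the nodes that have a path to $u$. Let $\ell\ge2$ be the largest encoding length of a pair $(G_u,\tau_u)$, with the nodes of $G_u$ numbered consecutively. An instance is *narrow* if $G$ is acyclic, all thresholds are equal, and every $G_u$ has treewidth at most $6$.

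Thus $G_u$ has at most $\ell$ nodes and at most $\ell$ edges. The product of the denominators in $(G_u,\tau_u)$ is at most $2^\ell$.

### 2.1 Exact Probabilities

An *exact oracle* returns $P_u(S)$ for any $u$ and $S$, after any requested edge probabilities have been reset to $0$ or $1$.

If every $G_u$ has bounded treewidth, the oracle can be implemented in polynomial time by standard dynamic programming (cf. [17, 20]). Join a new source to $S$, and add this source and $u$ to every bag. Then compute, bottom-up, the distribution of the reachability relation on each bag. There are constantly many such relations, and disjoint edge sets combine by transitive closure.

The following routine observation explains why we assume exact probabilities.

**Proposition 1.** *Let $\delta\in(0,1)$. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no polynomial-time algorithm without an oracle finds a feasible set of ratio $n^{1-\delta}$ on all networks.*

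*Proof.* Deciding whether $P_u(\{z\})\ge\tau$ is #P-hard, by [23] and binary search. We may assume that all edge probabilities are positive, that $z$ has no in-edges, and that $z$ has a path to every node. Take $N$ copies of the network that share only $z$. Give each copy of $u$ the threshold $\tau$. Give every other node the product of the original edge probabilities as its threshold.

If the answer is yes, then $\mathrm{OPT}=1$. Otherwise every copy needs its own seed. A polynomially large $N$ exceeds $n^{1-\delta}$. ∎

### 2.2 A Correlation Inequality

The next lemma is Theorem 3.1 and inequality (17) of [2], with the edges reversed.

**Lemma 1 ([2]).** *Write $\bar P_u=1-P_u$. For all $X,Y\subseteq V\setminus\{u\}$,*
$$\bar P_u(X)\,\bar P_u(Y)\le \bar P_u(X\cup Y)\,\bar P_u(X\cap Y).$$

## 3 Algorithms and Hardness Results

We begin with the kind of shortfall that makes the problem hard.

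**Example 1.** Take $M$ pairs of possible seeds, and let $\chi_i$ be the number of seeds chosen from pair $i$. Suppose that a node has shortfall $\prod_i(1-\chi_i/2)$. Two seeds from the same pair make this zero. Seeds from $t$ different pairs only reduce it to $2^{-t}$.

By Lemma 1, this product cannot be the probability that a node stays inactive. We will instead realize it approximately, and at a small scale, as the distance between an activation probability and a fixed ceiling.

### 3.1 Hardness of SM-CA with $\eta=n$

In both theorems, $\delta\in(0,1/2)$ and $c>0$ are arbitrary constants.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, on all narrow instances, a feasible set of ratio $O((n/\mathrm{OPT})^{1/2-\delta}\log^c\ell)$.*

**Theorem 2.** *Consider deterministic polynomial-time algorithms on narrow instances. In (b) and (c), $\varepsilon\in(0,1/3)$ is part of the input and is written in binary.*

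- *(a) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no algorithm finds a feasible set of ratio $2^{\log^{1-\delta}n}$.*
- *(b) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\varepsilon$-feasible set of ratio $O(\log^c n\cdot\ln^{1/2-\delta}(1/\varepsilon))$. In particular, none finds a feasible set of ratio $O(\log^c n)$.*
- *(c) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds, for $\varepsilon\le\Delta_0$, an $\varepsilon$-feasible set of ratio $(1-\delta)\ln(\Delta_0/\varepsilon)+O(\log^c n)$.*

#### 3.1.1 A threshold gadget

Fix positive integers $M,D$ and rationals $\theta\in(0,1/12]$ and $\xi\in(0,1/4]$. Every threshold will equal $\xi$. The network has a root $z$ with no in-edges. It also has *input* nodes, each with a single in-edge, which comes from $z$ and has probability $\xi$.

A gadget is specified by pairwise disjoint, possibly empty sets of inputs $I_{ij}$, for $i\in[M]$ and $j\in[D]$, with $\xi\sum_{i,j}|I_{ij}|\le1/2$. Put
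$$\lambda=\frac1{2MD},\qquad p=\frac1{1+\lambda\theta},\qquad \kappa=\big(\lambda D\,(p\theta/2)^D\big)^M .$$
The gadget has *private* nodes $c_0,\dots,c_M$, an output $o$, and nodes $r_{ij},y_{ij},q_{ij}$. Its edges are as follows.

| Edge | Probability |
|---|---|
| $z\to r_{ij}$ | $p$ |
| $r_{ij}\to y_{ij}$, and $v\to y_{ij}$ for $v\in I_{ij}$ | $1$ |
| $y_{ij}\to c_0$ | $1-\theta$ |
| $r_{ij}\to q_{ij}$ and $c_{i-1}\to q_{ij}$ | $1$ |
| $q_{ij}\to c_i$ | $1/2$ |
| $c_M\to o$ | $p_o=\xi/(P^*-3\kappa\theta)$ |

Here $P^*=P_{c_M}(\{z,c_0\})$ is the ceiling mentioned above. We have $P^*\ge p/2\ge0.48$ and $\kappa\le\theta/4$. Hence $\xi\le p_o\le4\xi\le1$.

The gadget is acyclic. The bags $\{z,c_0,c_{i-1},c_i,r_{ij},y_{ij},q_{ij}\}$ form a path in lexicographic order of $(i,j)$. Attaching the bags $\{z,y_{ij},v\}$ for $v\in I_{ij}$, and the bag $\{c_M,o\}$, gives a tree decomposition of width $6$. In particular, $P^*$ is computable in polynomial time. No edge leaves the private nodes of a gadget, so any collection of gadgets that share only $z$ and inputs is narrow.

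If $z$ is a seed, every node other than an output meets its threshold. Indeed, an input is active with probability at least $\xi$, and a private node other than $o$ is active with probability at least $p/2$.

**Lemma 2.** *Let $S$ contain $z$ and no private node of the gadget. Let $\chi_i$ be the number of $j$ with $S\cap I_{ij}\neq\emptyset$.*

- *(a) If $\chi_i=D$ for some $i$, then $P_o(S)\ge\xi$.*
- *(b) If $\prod_i(1-\chi_i/D)\ge12\theta$, then $\xi-P_o(S)\ge3\xi\kappa\theta$.*
- *(c) In all cases, $\xi-P_o(S)\le12\xi\kappa$.*

*Proof.* Let $F$ be the event that $S\cup\{c_0\}$ activates $c_M$ but $S$ does not. Inputs reach $c_M$ only through $c_0$, so $\Pr[F]=P^*-P_{c_M}(S)$. Therefore
$$\xi-P_o(S)=p_o\,(\Pr[F]-3\kappa\theta).\tag{1}$$

Let $J_i$ be the set of $j$ for which $q_{ij}\to c_i$ is live. Say that $y_{ij}$ *fires* if it is active and its edge to $c_0$ is live. A live path from $c_0$ to $c_M$ exists exactly when every $J_i$ is nonempty. In that case, $c_M$ is active exactly when $c_0$ or some $r_{ij}$ with $j\in J_i$ is active. So $F$ occurs if and only if the following hold for every $i$:

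1. $J_i\ne\emptyset$.
2. $r_{ij}$ is inactive for all $j\in J_i$.
3. No $y_{ij}$ fires.

Since the sets $I_{ij}$ are disjoint, different pairs $(i,j)$ involve disjoint sets of random edges.

Let $\varphi_{ij}$ be the probability that $y_{ij}$ does not fire, given that $r_{ij}$ is inactive. It equals $\theta$ if $S$ meets $I_{ij}$, and otherwise lies between $(1-\xi)^{|I_{ij}|}$ and $1$. Since $1-p=\lambda\theta p$, the pair $(i,j)$ satisfies conditions 2 and 3 with probability
$$p\theta/2+(1-p)\varphi_{ij}=(p\theta/2)(1+2\lambda\varphi_{ij}).$$
It satisfies them with $j\notin J_i$ with probability $(p\theta/2)(1+\lambda\varphi_{ij})$. Subtracting the case $J_i=\emptyset$ gives
$$\Pr[F]=\prod_{i=1}^M (p\theta/2)^D\Big[\prod_j(1+2\lambda\varphi_{ij})-\prod_j(1+\lambda\varphi_{ij})\Big].$$

Let $\bar\varphi_i=\frac1D\sum_j\varphi_{ij}$. By telescoping, the $i$-th bracket lies between $\lambda D\bar\varphi_i$ and $(1+2\lambda)^D\lambda D\bar\varphi_i$. As $(1+2\lambda)^{MD}<3$, we get
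$$\kappa\prod_i\bar\varphi_i\le\Pr[F]\le3\kappa\prod_i\bar\varphi_i .$$
Together with (1), this proves (c). It also proves (a), where some $\bar\varphi_i$ equals $\theta$. For (b),
$$\prod_i\bar\varphi_i\ge(1-\xi)^{\sum_{i,j}|I_{ij}|}\prod_i(1-\chi_i/D)\ge6\theta ,$$
and (1) gives the claim. ∎

#### 3.1.2 Reduction from Label Cover

A Label Cover instance is a bipartite multigraph with sides $A,B$ and alphabets $\Sigma,\Sigma'$ of size at most $Q$. Each edge $e=(a,b)$ carries a possibly partial map $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies $e$ if $\pi_e$ maps the label of $a$ to the label of $b$. The *value* is the largest probability with which a labeling satisfies a random edge.

We use three known results.

- **(LC1) [16].** For every $\gamma>0$, every sufficiently large power of two $Q$, and every $\zeta>0$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $Q^{-(1-\gamma)}$.
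- **(LC2) [8, Corollary 1.4].** For every $C>0$, on instances of size $L$ with $Q\le L$, it is NP-hard to distinguish value $1$ from value at most $(\log L)^{-C}$.
- **(LC3) [1, 21].** For every $r$, a formula of size $m$ reduces in time $m^{O(r)}$ to an instance with $Q=2^{O(r)}$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\Omega(r)}$ otherwise.

We may assume that the left end of a random edge is uniform on $A$. To arrange this, replace each $a$ by $\deg(a)$ copies that inherit its edges. Sample an edge by choosing an original edge and then a uniform copy of its left end. The value does not change.

**Parameters.** Fix an integer constant $d\ge2$, and let $t$ be an integer that is sufficiently large in terms of $d$. Hidden constants may depend on $d$. Set
$$D=d^2,\qquad k=D|A|,\qquad \beta=\frac{d+1}{d-1},\qquad \xi=\frac1{4DQ}.$$
Let $M$ be the least power of two that is at least $t^{1+2/d}$. Let $\theta$ be a rational with $O(t)$ bits in $[e^{-\beta t}/24,\ e^{-\beta t}/12]$. Put $\varepsilon=\xi\kappa\theta$. A gadget then has $O(t^{1+2/d})$ private nodes, and
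$$\ln(1/\varepsilon)=O(\log Q+t^{2+2/d}).\tag{2}$$

Let $\Psi$ be a $(d+1)$-wise independent family of maps $\Sigma'\to[M]$ of size at most $(2QM)^{d+1}$. Polynomials of degree at most $d$ over a binary field, with values truncated to $\log_2M$ bits, form such a family.

**Tests.** The inputs are the triples $(j,a,\sigma)\in[D]\times A\times\Sigma$. A random *test* is drawn in three steps:

1. Draw $b$ as the right end of a random edge.
2. Draw $D$ independent random edges $e_j=(a_j,b)$, conditioned on having right end $b$.
3. Draw a uniform $\psi\in\Psi$.

The gadget of this test has the sets
$$I_{ij}=\{(j,a_j,\sigma):\ \psi(\pi_{e_j}(\sigma))=i\}.$$
They are disjoint and have total size at most $DQ$. A set of inputs *passes* the test if some $\chi_i$ equals $D$. It *fails badly* if $\prod_i(1-\chi_i/D)\ge12\theta$.

**Lemma 3.**

- *(a) If the value is at least $1-\zeta$, some set of $k$ inputs passes a random test with probability at least $1-D\zeta$.*
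- *(b) If the value is at most $t^{-2-1/d}$, every set $S$ of at most $tk$ inputs fails a random test badly with probability at least $1/(2d)$.*

*Proof.* (a) Fix an optimal labeling, and take all $(j,a,\sigma)$ in which $\sigma$ is the label of $a$. With probability at least $1-D\zeta$, all edges of the test are satisfied. Then $\chi_i=D$, where $i$ is the image under $\psi$ of the label of $b$.

(b) Let $\Lambda_j(a)=\{\sigma:(j,a,\sigma)\in S\}$. The expectation of $\sum_j|\Lambda_j(a_j)|$ is $|S|/|A|\le tD$. Let $\mathcal E$ be the event that this sum is at most $(1+1/d)tD$. By Markov's inequality, $\Pr[\mathcal E]\ge1/(d+1)$.

Write $\Pi_j=\pi_{e_j}(\Lambda_j(a_j))$. For $j\ne j'$, consider the following random labeling. Each $a$ takes a uniform label from $\Lambda_j(a)$. Each $b$ draws a random edge $e'=(a',b)$ and takes the image under $\pi_{e'}$ of a uniform label from $\Lambda_{j'}(a')$. Undefined choices are made arbitrarily. This labeling satisfies a random edge with probability at least
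$$\Pr[\mathcal E\text{ and }\Pi_j\cap\Pi_{j'}\ne\emptyset]\,/\,(2tD)^2 .$$
Summing over $j\ne j'$, the probability that $\mathcal E$ holds and two of the sets $\Pi_j$ meet is at most $4D^4t^{-1/d}$.

Given $\mathcal E$, the probability that $\psi$ maps some $d+1$ distinct elements of $\bigcup_j\Pi_j$ to the same value is at most
$$(2tD)^{d+1}/M^d\le(2D)^{d+1}/t.$$

So for large $t$, with probability at least $1/(2d)$, the event $\mathcal E$ holds and neither kind of collision occurs. Then $\chi_i\le d$ for every $i$, and $\sum_i\chi_i\le(1+1/d)tD$. For $0\le x\le1/d$ we have $1-x\ge e^{-xd/(d-1)}$. It follows that
$$\prod_i(1-\chi_i/D)\ge e^{-\beta t}\ge12\theta. \qquad ∎$$

The next lemma accounts for seeds placed inside gadgets.

**Lemma 4.** *Suppose that every set of at most $tk$ inputs badly fails the tests of more than $tk$ gadgets. Then no set $S\subseteq V$ with $|S|\le tk$ is $\varepsilon$-feasible.*

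*Proof.* Among the gadgets whose tests the inputs in $S$ fail badly, one has no private node in $S$. Lemma 2(b) gives $\Delta(S)\ge\Delta(S\cup\{z\})\ge3\varepsilon$. ∎

#### 3.1.3 Proofs of the lower bounds

*Proof of Theorem 1.* Choose $d$ with $3/(d-1)\le2\delta$. For a large constant power of two $Q$, put
$$t=\big\lfloor Q^{(d-1)/(2d+1)}\big\rfloor,\qquad C=\lceil32\,d\,t\ln(eQ)\rceil .$$
Apply (LC1) with $\gamma=1/d$ and $\zeta=1/(10DC)$. In the no case, the value is at most $t^{-2-1/d}$.

Draw $Ck$ independent tests and build one gadget for each. The resulting instance is narrow, has $\ell=t^{O(1)}$, and satisfies
$$n\le1+kQ+O(Ckt^{1+2/d})=O(kt^{2+2\delta}).$$

In the yes case, take the inputs given by Lemma 3(a). The expected number of tests that they do not pass is at most $k/10$. So with probability at least $0.9$ there are at most $k$ such tests. Seed $z$, these inputs, and the outputs of those tests. By Lemma 2(a) this set is feasible, so $\mathrm{OPT}\le3k$.

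In the no case, fix a set of at most $tk$ inputs. The number of tests that it fails badly is binomial with mean $\mu\ge16tk\ln(eQ)$. By the Chernoff bound, this number is at most $\mu/2$ with probability at most $e^{-\mu/8}\le(eQ)^{-2tk}$. There are at most $kQ$ inputs, and hence at most $(eQ)^{tk}$ such sets. So with probability at least $0.9$, Lemma 4 applies and every feasible set has more than $tk$ nodes.

When $\mathrm{OPT}\le3k$, the supposed algorithm returns a set of size
$$O\big(k^{1/2+\delta}n^{1/2-\delta}\log^c\ell\big)=O\big(k\,t^{1-\delta}\log^ct\big).$$
This is less than $tk$ for large $Q$, so the algorithm distinguishes the two cases. ∎

*Proof of Theorem 2.* Start from a Label Cover instance of size $L\ge Q$ whose value is either $1$ or at most $t^{-3}$. Build $tk+1$ gadgets for every test of positive probability. This takes deterministic time $(Lt)^{O(1)}$.

If the value is $1$, then $\mathrm{OPT}\le k+1$ by Lemmas 2 and 3. Otherwise, Lemmas 3 and 4 show that every $\varepsilon$-feasible set has more than $tk$ nodes. Since $k\ge d$, any algorithm with ratio at most $(1-1/d)t$ distinguishes the two cases.

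(a) Take $d=2$ and use (LC3) with $r=\lceil\log^Cm\rceil$ and $t=2^{\Theta(r)}$. The instance has quasi-polynomial size, and $\log t=\Omega((\log n)^{C/(C+1)})$. It suffices to choose $C>1/\delta$.

(b) Take $d\ge1/\delta$ and $t=\lceil\log^CL\rceil$ with $C>(c+1)/\delta$, and use (LC2) with exponent $3C+1$. By (2), the claimed ratio is $O(t^{1-\delta}\log^cL)=o(t)$.

(c) Use the same $t$. By Lemma 2(b) and (c), $\varepsilon\le\Delta_0\le12\xi\kappa n$. Hence
$$\ln(\Delta_0/\varepsilon)\le\ln(12n/\theta)\le\beta t+O(\log n).$$
The claimed ratio is therefore at most $(1-\delta)\beta t+o(t)$. It suffices to choose $d$ with $(1-\delta)\beta<1-1/d$. ∎

The same proof applies to randomized algorithms, under the randomized versions of the assumptions. In (b) and (c), $1/\varepsilon$ is quasi-polynomial in $L$. These two bounds therefore also hold for algorithms whose running time is polynomial in the input length and $1/\varepsilon$, unless NP has randomized quasi-polynomial algorithms.

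### 3.2 An Algorithm without Slack

**Theorem 3.** *Given an exact oracle, a randomized polynomial-time algorithm returns a feasible set on every network. With probability at least $2/3$, this set has size $O(\sqrt{n\cdot\mathrm{OPT}}\,\log\ell)$. No oracle is needed if the ancestor networks have bounded treewidth.*

We run the algorithm for every guess $k\in[n]$ and return the smallest feasible set found, or $V$ if none is found. The analysis concerns the guess $k=\mathrm{OPT}$. Put
$$s=\lceil\sqrt{n/k}\,\rceil,\qquad W=(\ell+1)^s,\qquad \Gamma=4W^4,\qquad T=\lceil16k\ln\Gamma\rceil .$$

Let $Z_u\le2^\ell$ be the product of the denominators in $(G_u,\tau_u)$. The threshold $\tau_u$ and the probabilities of all events in $G_u$ are multiples of $1/Z_u$. We lower $\tau_u$ by $1/(2Z_u)$, which does not change the feasible sets.

Suppose that $P_u(X)<\tau_u$. A node $v$ is a *finisher* for $u$ if $P_u(X\cup\{v\})\ge\tau_u$. The set $K_u(X)$ of finishers lies in $G_u$, contains $u$, and is disjoint from $X$.

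Nodes with more than $s$ finishers can all be handled by one small hitting set. For a node with fewer finishers, we show that the threshold is controlled by only $\ell^{O(s)}$ covering inequalities.

#### 3.2.1 Nodes with few finishers

Fix $u$ and a set $K$ of nodes of $G_u$ with $u\in K$ and $|K|\le s$. Define
$$h(Y)=\Pr[R_u\not\subseteq K,\ R_u\cap Y=\emptyset],\qquad h_0=1-\tau_u-\Pr[R_u\subseteq K].$$
The change to $\tau_u$ ensures that $|h_0|\ge2^{-\ell-1}$. For $Y$ disjoint from $K$,
$$\tau_u-P_u(Y)=h(Y)-h_0.\tag{3}$$

The next lemma says that, once the finishers are set aside, a remaining shortfall is not tiny relative to $h_0$.

**Lemma 5.** *If $P_u(X)<\tau_u$ and $K=K_u(X)$, then $h(X)-h_0>h_0/\ell$.*

*Proof.* For each node $v\notin K$ of $G_u$,
$$\Pr[v\in R_u,\ R_u\cap X=\emptyset]=P_u(X\cup\{v\})-P_u(X)<\tau_u-P_u(X).$$
A union bound over $v$, together with (3), gives $h(X)\le\ell\,(h(X)-h_0)$. By (3) we also have $h(X)>h_0$. ∎

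We next split $h$ into few parts, each of which obeys Lemma 1. Fix an order on the edges and explore $R_u$, starting from the reached set $\{u\}$. At each step, examine the first unexamined edge that enters the reached set from outside. If it is live, add its tail. Stop when a node outside $K$ is reached or no such edge remains.

An *exit record* $\omega$ lists the examined edges and their states in a run that reaches a node outside $K$. It is determined by its sequence of live edges, which has length at most $s$. So there are at most $W$ exit records. They partition the event $R_u\not\subseteq K$. Write $P_u^\omega$ for the activation probability when the edges of $\omega$ are fixed to their recorded states. Then
$$h=\sum_\omega h_\omega,\qquad h_\omega(Y)=\Pr[\omega]\,\big(1-P_u^\omega(Y)\big).$$

**Lemma 6.** *Given $Y$ disjoint from $K$ with $h(Y)>0$, an exit record with $h_\omega(Y)\ge h(Y)/W$ can be found in polynomial time using the oracle.*

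*Proof.* For a partial record $\omega'$, the sum of $h_\omega(Y)$ over the exit records that extend it equals
$$\Pr[\omega']\,\big(P^{\omega'}_u(V\setminus K)-P^{\omega'}_u(Y)\big).$$
Start from the empty record, and repeatedly choose the next live edge so as to maximize this sum. There are at most $s$ steps, each with at most $\ell$ choices. ∎

Call a nonnegative, nonincreasing set function $g$ *valid* if, for every feasible $S$ and every $Y$,
$$\sum_{v\in S}\big(g(Y)-g(Y\cup\{v\})\big)\ge g(Y).\tag{4}$$
We define functions $g_K$ and $g_\omega$ that vanish on all sets meeting $K$. On sets $Y$ disjoint from $K$, they are as follows.

- If $h_0<0$, put $g_K(Y)=1$. No $g_\omega$ is defined in this case.
- If $h_0>0$, put
$$g_K(Y)=\max\{h(Y)-h_0,\,0\},\qquad g_\omega(Y)=\ln\max\{h_\omega(Y)/h_0,\,1\}.$$

As $K$ and $\omega$ vary, this gives at most $2W^2$ functions for each node $u$.

**Lemma 7.** *All these functions are valid.*

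*Proof.* They are nonnegative and nonincreasing. Inequality (4) is immediate if $g(Y\cup\{v\})=0$ for some $v\in S$, so assume otherwise. Then the feasible set $Y\cup S$ is disjoint from $K$, and (3) gives $h(Y\cup S)\le h_0$. In particular, $h_0>0$.

For $g_K$, a union bound gives
$$\sum_{v\in S}\big(h(Y)-h(Y\cup\{v\})\big)\ge h(Y)-h(Y\cup S)\ge h(Y)-h_0 .$$

For $g_\omega$, apply Lemma 1 once for each $v\in S$, in the network with the edges of $\omega$ fixed. This gives
$$\prod_{v\in S}\frac{h_\omega(Y\cup\{v\})}{h_\omega(Y)}\le\frac{h_\omega(Y\cup S)}{h_\omega(Y)}\le\frac{h_0}{h_\omega(Y)} .$$
Taking logarithms proves (4). ∎

#### 3.2.2 The algorithm and its analysis

The algorithm samples seeds from a distribution $x$ on $V$. For one of the functions $g$ above and a set $Y$ with $g(Y)>0$, it computes multiples $\alpha_v$ of $1/(16k)$ such that
$$0\le\alpha_v-\Big(1-\frac{g(Y\cup\{v\})}{g(Y)}\Big)\le\frac1{8k}.$$
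Positive values of $g$ are at least $2^{-\ell-2}$, so this takes deterministic polynomial time. The pair $(g,Y)$ is *light* if $g(Y)>0$ and $\sum_vx_v\alpha_v<1/(4k)$.

**Algorithm 1 (for a guess $k$).**

1. Set $w_v=1$ for all $v$.
2. Start a round. Let $x$ be proportional to $w$, and draw $v_1,\dots,v_{2T}$ independently from $x$. Put $X_i=\{v_1,\dots,v_i\}$ and $X=X_{2T}$.
3. Let $U_0$ be the set of nodes $u$ with $P_u(X)<\tau_u$ and $|K_u(X)|\le s$.
4. For each $u\in U_0$, put $K=K_u(X)$ and check the pairs $(g_K,X_i)$ for $T\le i<2T$. If $h_0>0$, obtain $\omega$ from Lemma 6 with $Y=X_T$, and also check $(g_\omega,X_i)$ for $0\le i<T$.
5. If some checked pair is light, choose one, multiply each $w_v$ by $1+\alpha_v$, and go to step 2.
6. If $|U_0|>k$, discard the round and go to step 2.
7. Return $X\cup U_0$, together with a set that contains a finisher for every other node below its threshold.

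We abandon the guess after $6(3k\ln n+1)$ rounds.

*Proof of Theorem 3.* Any set returned in step 7 is feasible. Let $k=\mathrm{OPT}$, and let $S^*$ be an optimal set.

**Number of updates.** An update multiplies $\sum_vw_v$ by at most $e^{1/(4k)}$. By (4), it multiplies $\prod_{v\in S^*}w_v$ by at least $2$. After $r$ updates, we therefore have $2^r\le(ne^{r/(4k)})^k$. Hence $r\le3k\ln n$.

**Progress within a round.** Fix one of the functions $g$, chosen independently of the sample. Its *window* is the range $i_0\le i<i_0+T$, where $i_0=0$ for $g_\omega$ and $i_0=T$ for $g_K$. If $(g,X_i)$ is not light, the next sample reduces $g$ in expectation by at least a $1/(8k)$ fraction.

Let $G_i$ equal $g(X_i)$ if none of the pairs $(g,X_{i_0}),\dots,(g,X_{i-1})$ is light, and $0$ otherwise. Then
$$\mathbb E[G_{i_0+T}\mid X_{i_0}]\le e^{-T/(8k)}g(X_{i_0})\le g(X_{i_0})/\Gamma^2 .$$
By Markov's inequality, except with probability at most $1/\Gamma$, either the window contains a light pair or
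$$g(X_{i_0+T})\le g(X_{i_0})/\Gamma.\tag{5}$$

Call $u$ *unlucky* if this statement fails for one of its functions. This has probability at most $2W^2/\Gamma\le1/(2s^2)\le k/(2n)$. So with probability at least $1/2$, at most $k$ nodes are unlucky.

**Discarded rounds.** Suppose that no checked pair is light. We claim that every $u\in U_0$ is unlucky. Otherwise, (5) holds for the functions checked for $u$.

If $h_0<0$, then $g_K(X)=g_K(X_T)=1$, which contradicts (5).

If $h_0>0$, then $g_\omega(\emptyset)\le\ell+1\le\Gamma$, so (5) gives $g_\omega(X_T)\le1$. By the choice of $\omega$,
$$h(X_T)\le W\,h_\omega(X_T)\le eWh_0 .$$
Applying (5) to $g_K$ now gives
$$h(X)-h_0\le eWh_0/\Gamma\le h_0/\ell ,$$
which contradicts Lemma 5.

This proves the claim. Each round is therefore discarded with probability at most $1/2$, whatever happened before. The expected number of rounds is at most $2(3k\ln n+1)$, so step 7 is reached with probability at least $2/3$.

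**Size of the output.** We have $|X\cup U_0|\le2T+k=O(ks\log\ell)$. Every other node below its threshold has more than $s$ finishers. Among any collection of such nodes, at least an $s/n$ fraction share a finisher. After $\lceil(n/s)\ln s\rceil$ greedy choices, at most $n/s$ of them remain, and we seed those directly. If any such node exists, then $s<\ell$. The total size is thus
$$O\big((ks+n/s)\log\ell\big)=O\big(\sqrt{nk}\,\log\ell\big). \qquad ∎$$

## 4 Conclusion and Future Work

Unless $\mathrm P=\mathrm{NP}$, the logarithmic guarantee of [22] cannot be kept without its slack, even when all probabilities are computable. With exact probabilities, ratio $O(\sqrt{n/\mathrm{OPT}}\log\ell)$ is achievable, and its exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three gaps remain.

- In Theorem 1, $n/\mathrm{OPT}$ and $\ell$ are bounded by large constants. The theorem does not exclude a smaller exponent accompanied by a factor $\mathrm{polylog}(n)$ in place of $\mathrm{polylog}(\ell)$.
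- Without reference to $\mathrm{OPT}$, our lower and upper bounds are $2^{\log^{1-\delta}n}$ and $O(\sqrt n\log\ell)$.
- For absolute slack, the best exponent of $\ln(1/\varepsilon)$ lies between $1/2$ and $1$, and we do not determine it.
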